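# The Number of Responses Needed for Oracle Confidence Intervals in Gaussian Additive Regression

Claude

*Autonomous unpublished manuscript*

We ask how many of the $n$ responses must be read, when all covariates are visible, to obtain a pointwise confidence interval of oracle length for one additive component. The errors are Gaussian, and the design density is known and bounded above and below uniformly in the dimension $d$. The component of interest is Hölder smooth of order $q\ge2$, and the others lie in a periodic Sobolev ball of the same order. There are three results. First, for budgets $n^{2q/(2q+1)}\ll T\ll n$, we bound the minimax length of equal-tailed intervals from below over all sequential ways of choosing $T$ responses. Second, we attain the bound, including its constant. For these budgets the oracle length is attainable exactly when $T\log(n/T)\gg d^{1+1/(2q)}$, which includes cases where the sum of the other components cannot be estimated consistently. Third, for fixed $d$, a continuous design density and budgets that are large multiples of $n^{2q/(2q+1)}$, we find the leading term of the excess length.

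**Key Words:** Active sampling; Instrumental variables; Minimax lower bound; Oracle efficiency.

## 1. INTRODUCTION

Consider $n$ independent observations from the additive model

$$Y_i=f(X_{1i})+g(U_i)+\varepsilon_i,\qquad g(u)=m_2(u_2)+\cdots+m_d(u_d),$$

where $X_i=(X_{1i},U_i)$ has density $p$ on $[0,1]^d$ and $\varepsilon_i\sim N(0,\sigma^2)$. The target is the marginal effect $\gamma=f(x)+Eg(U)$ at an interior point $x$. An oracle who knows $g$ needs only the responses in a window around $x$. At smoothness $q$ their number is of order

$$N=n^{2q/(2q+1)}.$$

Kim, Linton, and Hengartner (1999) sought to match the oracle cheaply. Their pilot estimator weights the responses by an instrument that removes $g$ in conditional mean. It too reads only the window, but it is inefficient. One backfitting step restores efficiency, and in general brings in all $n$ responses. We ask how much of this additional reading is unavoidable.

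Oracle results have also been obtained by Linton (1997), Mammen, Linton, and Nielsen (1999), and Horowitz, Klemelä, and Mammen (2006). Wahl (2014) and Gregory, Mammen, and Wahl (2021) allowed $d$ to grow. Jirak, Meister, and Rohde (2026) proved equivalence to a white noise model for growing $d$, assuming, as we do, a known density bounded above and below. All these results use the full sample.

The choice of responses in linear models goes back to Elfving (1952); see Wang, Yu, and Singh (2017) for finite pools. Wang, Yang, and Stufken (2019) found that selecting extreme Gaussian covariates gains a logarithmic factor in fixed dimension. Zhang, Wang, Zhang, and Wang (2024) proposed a subsampling rule for additive models. We know of no earlier lower bound on the budget needed for oracle accuracy.

Here we determine the minimax interval length, with its constant. For example, let $q=2$ and $d\asymp n^{3/4}$. Under the conditions in the Appendix, the oracle length is attainable if and only if $T\gg n^{15/16}/\log n$. Yet every estimator of $g$ has unbounded error when $T\ll n^{15/16}$. Between these two budgets, oracle accuracy is possible although no consistent pilot exists.

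Section 2 gives the lower bound, and Section 3 constructs weights that attain it. Section 4 treats fixed $d$. The conditions and proofs are in the Appendix.

## 2. A LOWER BOUND ON THE INTERVAL LENGTH

A procedure with budget $T$ sees all the $X_i$ and then reads at most $T$ responses. Each choice may depend on earlier responses and on external randomness. The procedure may use $p$, $\sigma$, $q$ and the radius $L$ of the smoothness classes.

Fix $\alpha\in(0,1/2)$ and let $z$ be the upper $\alpha$ quantile of the standard normal law. Let $\lambda_n(T)$ be the infimum of those $\lambda$ for which some procedure satisfies

$$\Pr(\hat\gamma-\gamma>\lambda)\le\alpha\quad\text{and}\quad\Pr(\hat\gamma-\gamma<-\lambda)\le\alpha$$

for all $(f,g)$ in the model.

To describe the oracle, let $\mathcal H$ be the class of functions on $\mathbb R$ whose derivative of order $q-1$ is 1-Lipschitz. The minimizer $\psi$ of $\int\psi^2$ over $\mathcal H$, subject to $\psi(0)=1$, is supported in a compact interval $[-A,A]$ (Leonov 1999). For a noise level $\sigma_*$, define $h=h(\sigma_*)$ by

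$$n\,p_1(x)L^2h^{2q+1}\int\psi^2=z^2\sigma_*^2,$$

where $p_j$ denotes the $j$th marginal of $p$. With $g$ known and all responses available, the minimax half-length is asymptotic to $\lambda_n^0=Lh(\sigma)^q$. This is an instance of the theory of Donoho (1994), and it also follows from Lemmas 1 and 2 below.

Put

$$\ell=\log(n/T),\qquad K=\frac{(dL^2)^{1/(2q)}}{2\pi},\qquad D=2dK=\frac{L^{1/q}}{\pi}\,d^{1+1/(2q)},$$

and define

$$C_q(P)=\int_0^1(\zeta^2+P\zeta)^{1/(2q)}(1-\zeta)\Big(\frac2P+\frac1\zeta\Big)d\zeta,$$

$$\mathcal E(R)=\min_{P>0}\Big[\sigma^2P+\Big\{\frac{C_q(P)}{2R}\Big\}^{2q}\Big].\tag{2.1}$$

The minimum is attained, since $C_q(P)\to\infty$ as $P\to0$. The function $\mathcal E$ is positive and decreases from $\infty$ to $0$.

**Theorem 1.** *Assume A1–A3 (Gaussian errors, Hölder $f$, periodic Sobolev $m_j$, and a density bounded above and below). Suppose that $N=o(T)$, $T=o(n)$, and $\limsup T\ell/D\le R$ for some $R\in(0,\infty)$. Then*

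$$\liminf_{n\to\infty}\frac{\lambda_n(T)}{\lambda_n^0}\ge\Big\{1+\frac{\mathcal E(R)}{\sigma^2}\Big\}^{q/(2q+1)}.$$

### 2.1 REMARKS

Both remarks assume $N=o(T)$ and $T=o(D)$.

1. Suppose the responses are chosen using only the $X_{1i}$ and external randomness, as in random subsampling. The union over supports in the proof is then unnecessary, so the bound holds for every $R>0$. Such rules lose even the oracle rate.

2. Under any sampling rule, the minimax $L^2$ error for $g$ diverges. Indeed, the Gaussian prior in the proof has a covariance with trace $\int\omega+o(1)$ and norm $O(1/D)$. Reading $T$ responses lowers it by a matrix of rank at most $T$, and so lowers its trace by $o(1)$. By the inequalities of Anderson and Chebyshev, $\|\hat g-g\|^2\ge\int\omega-o_p(1)$. The profile $\omega$ can be chosen with $\int\omega$ arbitrarily large.

## 3. AN INSTRUMENT THAT ATTAINS THE BOUND

A kernel estimate $\sum w_iY_i$ is contaminated by $\sum w_ig(U_i)$. We subtract a weighted sum of control responses whose covariates nearly reproduce this contamination, whatever $g$ may be. Each control is selected from about $n/T$ candidates, so the choice can carry about $\ell$ units of entropy.

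The idea is related to greedy encoding with sparse regression codes (Venkataramanan, Sarkar, and Tatikonda 2014). The feedback rule below is a discrete form of the drift of Föllmer (1985).

For $P,B>0$, let $\zeta(s)\in(0,1]$ solve

$$\zeta^2+P\zeta=\min(Bs^{2q},\,1+P),\qquad s>0,\tag{3.1}$$

and put $J(\zeta)=(1-\zeta)^2/P-\log\zeta-(1-\zeta)$. Since $-J'(\zeta)=(1-\zeta)(2/P+1/\zeta)$, integration by parts gives

$$\int_0^\infty J\{\zeta(s)\}\,ds=B^{-1/(2q)}C_q(P).\tag{3.2}$$

Fix a small $\eta>0$. Take the minimizer $P$ in (2.1), and choose $B$ so that (3.2) equals $2R(1-3\eta)$. For $k\ne0$ and $0\le v\le P$, set

$$\zeta_k=\zeta(|k|/K),\quad \beta_k=\frac{1-\zeta_k}{P\zeta_k},\quad F_k(v)=\frac1{1+\beta_kv},\quad c_k(v)=\beta_kF_k(v),$$

$$V_k(v)=c_k(P)^2+\int_v^Pc_k(s)^2ds,\qquad \Gamma(v)=2d\sum_{k\ge1}V_k(v).$$

Only $O(K)$ of the $\beta_k$ are nonzero. Define deterministic step sizes by

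$$v_0=P,\qquad a_t^2=\min\{v_t,\ 2(1-2\eta)\ell/\Gamma(v_t)\},\qquad v_{t+1}=v_t-a_t^2,$$

stopping when $v_t=0$. Choose signs $e_t$ with $|\sum e_ta_t|\le\max a_t$.

**Step 1: the window.** Let $w_i$ be the kernel weights of Lemma 1 for $\sigma_*^2=\sigma^2(1+P)+B$. Put $\tilde w=w/|w|$, where $|\cdot|$ is the Euclidean norm.

A law with relative entropy $H$ from a product law on $d$ coordinates can be coupled to it with expected Hamming distance at most $(dH/2)^{1/2}$ (Marton 1986). Given $X_{1i}$, we can therefore generate a uniform vector $U_i'$ that differs from $U_i$ in $O(\sqrt d)$ coordinates on average. Do this for every $i$ in the window.

Let $p_{ji}$ be the conditional density of $U_{ji}$ given $X_{1i}$, and let $\Pi$ be the Fourier projection onto frequencies $|k|\le K\log n$. With $\delta$ denoting a point mass, put

$$\rho_j=\sum_i\tilde w_i\big\{p_{ji}-p_j+\Pi(\delta_{U_{ji}}-\delta_{U'_{ji}}-p_{ji}+1)\big\},\qquad r_{j,0}=\sum_i\tilde w_i\delta_{U'_{ji}}.$$

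**Step 2: the controls.** At step $t$, multiply the $k$th Fourier coefficient of the signed measure $r_{j,t}$ by $c_k(v_t)$ and drop the constant term. Call the resulting trigonometric polynomial $y_{j,t}$, and set

$$u_{j,t}=a_t(y_{j,t}+\rho_j/P).$$

Among observations with $X_1\in[0,1/\ell]$, select by rejection sampling one whose covariate vector $Z_t$ has the density of Lemma 6, with marginals $1+e_tu_{j,t}$. Read its response $Y_{(t)}$ and update

$$r_{j,t+1}=r_{j,t}-a_te_t\delta_{Z_{jt}}+a_t^2\rho_j/P.$$

**Step 3: the estimate.** Return

$$\hat\gamma=\sum_iw_iY_i-|w|\sum_ta_te_tY_{(t)}.\tag{3.3}$$

Return zero instead if the conditions of Lemma 1 or Lemma 6 fail, or if the pool or the budget runs out.

**Theorem 2.** *Assume A1–A3, with $p$ known. Suppose that $N=o(T)$, $T=o(n)$, and $T\ell/D\to R\in(0,\infty)$. Then*

$$\frac{\lambda_n(T)}{\lambda_n^0}\longrightarrow\Big\{1+\frac{\mathcal E(R)}{\sigma^2}\Big\}^{q/(2q+1)},$$

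*and the estimators (3.3) approach this limit as $\eta\to0$.*

**Corollary 1.** *Assume A1–A3, with $p$ known, and let $d=d_n\ge2$ be arbitrary. If $N=o(T)$ and $T=o(n)$, then*

$$\frac{\lambda_n(T)}{\lambda_n^0}\to1\quad\Longleftrightarrow\quad\frac{T\log(n/T)}{d^{1+1/(2q)}}\to\infty.$$

### 3.1 REMARKS

1. For these intervals, the budget acts as an increase of the error variance from $\sigma^2$ to $\sigma^2+\mathcal E(R)$. The increase is the same for every design satisfying A3.

2. The estimator (3.3) is linear in the responses and selects its controls without looking at them. Sequential use of the responses therefore gains nothing asymptotically.

## 4. A FIXED NUMBER OF COVARIATES

For fixed $d$, Corollary 1 shows that any budget $T\gg N$ suffices. At budgets of order $N$, the dependence among the covariates matters through

$$\kappa=\max_{2\le j\le d}\int\big|p_{j|1}(s|x)-p_j(s)\big|\,ds,$$

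where $p_{j|1}$ is the conditional density of $U_j$ given $X_1$.

**Theorem 3.** *Assume A1–A3, with $d$ fixed and $p$ fixed and continuous. Suppose that $T(\lambda_n^0)^2/(z\sigma)^2\to\tau\in(0,\infty)$. If $\kappa>0$, then $\liminf\lambda_n(T)/\lambda_n^0>1$. As $\tau\to\infty$, both the lower and the upper limit of $\lambda_n(T)/\lambda_n^0$ equal*

$$1+\frac{2q+1}{4q}\,\frac{\kappa^2}{\tau}+o(1/\tau).$$

*The upper bound can be attained without knowing $p$.*

### 4.1 REMARK

When $\kappa>0$, no procedure that reads $O(N)$ responses attains the oracle length. In particular, no change of instrument can make a pilot confined to the window efficient. On the other hand, $\kappa$ is a maximum over the covariates and never exceeds two, because one set of controls serves all the nuisance components.

## 5. CONCLUDING REMARKS

Two-step methods estimate the other components and subtract them. Our results show that cancelling them through the choice of responses can be cheaper, and they give the exact limit of that saving.

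The results count responses, and we make no claim about running time. For growing $d$, the construction uses the design density, and the constant is specific to periodic Sobolev balls. Theorem 1 remains valid when $p$ is unknown, but we do not claim that it is sharp then.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

The integer $q\ge2$, the positive constants $L,\sigma,C_0$, and the point $x\in(0,1)$ are fixed.

**A1.** The $X_i$ are iid. The $\varepsilon_i$ are iid $N(0,\sigma^2)$ and independent of the $X_i$.

**A2.** We have $|f|\le L$, and $f^{(q-1)}$ is $L$-Lipschitz. Each $m_j$ belongs to the periodic Sobolev space of order $q$ on $[0,1]$, with $\int m_j=0$ and $\int(m_j^{(q)})^2\le L^2$.

**A3.** We have $C_0^{-1}\le p\le C_0$ on $[0,1]^d$. The marginal $p_1$ is continuous and does not depend on $n$.

Norms $\|\cdot\|$ and inner products of functions refer to Lebesgue measure. The constants $c,C$ do not depend on $n$. Write $\bar q=2q/(2q+1)$. Under the hypotheses of Theorems 1 and 2 we have $\ell\to\infty$, $T=o(D)$, $d\ge n^c$, and $K=O(d^{1/4})$.

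**Lemma 1.** *Let $h=h(\sigma_*)$ and $W=\{i:|X_{1i}-x|\le Ah\}$. With probability tending to one, $|W|=O(N)$ and there are weights supported on $W$, depending only on $(X_{1i})_{i\in W}$, such that $\sum w_i=1$, $\max|w_i|=O(1/N)$, and*

$$\sup_f\Big|\sum w_if(X_{1i})-f(x)\Big|\le\{1-\bar q+o(1)\}Lh^q,\qquad z\sigma_*|w|=\{\bar q+o(1)\}Lh^q.$$

*Proof.* Any member of $\mathcal H$ can be altered outside $[-A,A]$ to have compact support and remain in $\mathcal H$: continue it by its Taylor polynomials times a slowly varying cutoff. The minimality of $\psi$ therefore gives

$$\int\psi\{\phi-\phi(0)\}\ge\int\psi^2-\int\psi\qquad(\phi\in\mathcal H),$$

with equality at $\phi=\psi$. Differentiating along $\phi=b^q\psi(\cdot/b)$ at $b=1$ yields $\int\psi^2=\bar q\int\psi$. Hence $k=\psi/\int\psi$ satisfies $|\int k\phi-\phi(0)|\le1-\bar q$ on $\mathcal H$. In particular, it reproduces polynomials of degree below $q$.

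Start from the weights $k\{(X_{1i}-x)/h\}/\{nhp_1(x)\}$. On $W$, add a polynomial of degree below $q$ in $(X_{1i}-x)/h$ that makes the reproduction exact. Its coefficients are $o_p(1/N)$ by the law of large numbers. The assertions now follow from the uniform law of large numbers, because the members of $\mathcal H$ with zero Taylor polynomial at $0$ form a compact subset of $C[-A,A]$. □

The next lemma is the adaptive composition property of Gaussian experiments; compare Smith and Thakurta (2022).

**Lemma 2.** *Let $Y\sim N(\pm b,\Sigma)$, and suppose that $(a^Tb)^2\le z_0^2\,a^T\Sigma a$ for all $a$ with at most $T$ nonzero entries. For any test of the sign that reads $T$ entries sequentially, the two error probabilities sum to at least $2\Pr\{N(0,1)>z_0\}$.*

*Proof.* Given the past, the next entry is normal with the same variance under both signs. After centering and scaling it equals $\pm\Delta_t+\xi_t$, where $\Delta_t$ is predictable and the $\xi_t$ are iid standard normal. If $S$ is the set read, the Cholesky decomposition gives $\sum\Delta_t^2=b_S^T\Sigma_{SS}^{-1}b_S\le z_0^2$.

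Supply one more observation to make this sum exactly $z_0^2$. The exponential martingale then shows that $\sum\Delta_t\xi_t\sim N(0,z_0^2)$. The log likelihood ratio is thus $N(\pm2z_0^2,4z_0^2)$, and the Neyman–Pearson lemma applies. □

As in Pinsker (1980), we use Gaussian priors that concentrate on the Sobolev ball. Call $\omega$ a *profile* if it is continuous, nonnegative and compactly supported on $[0,\infty)$, with $\int s^{2q}\omega(s)ds<1$. Define $\mu>0$, $\bar\omega$ and $\mathcal E_\omega$ by

$$\sigma^2\mu+\int\log(1+\mu\omega)=2R,\qquad\bar\omega=\frac{\omega}{1+\mu\omega},\qquad\mathcal E_\omega=\int\bar\omega.\tag{A.1}$$

**Lemma 3.** $\sup_\omega\mathcal E_\omega\ge\mathcal E(R)$.

*Proof.* Denote (3.2) by $I(P,B)$. Let $(P,B)$ minimize $\sigma^2P+B$ subject to $I=2R$, so that the minimum is $\mathcal E(R)$. Put $\mu=\int s^{2q}(1/\zeta-1)ds$.

Where $\zeta<1$, we have $\partial_B\zeta=s^{2q}/(2\zeta+P)$ and $\partial_P\zeta=-\zeta/(2\zeta+P)$. Hence

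$$\partial_BI=-\frac\mu P,\qquad\partial_PI=-\frac1P\int\Big\{\frac{(1-\zeta)^2}P-(1-\zeta)\Big\}ds.$$

Stationarity and (3.1), respectively, give

$$\sigma^2\mu=\int\Big\{\frac{(1-\zeta)^2}P-(1-\zeta)\Big\}ds,\qquad B\mu=\int(1-\zeta)(\zeta+P)\,ds.$$

Take $\omega=(1/\zeta-1)/\mu$, for which $\int s^{2q}\omega=1$. The first identity and $I=2R$ show that (A.1) holds with this $\mu$. The two identities together give $\mathcal E_\omega=\mu^{-1}\int(1-\zeta)=\sigma^2P+B$.

Finally, $(1-\eta)\min(\omega,1/\eta)$ is a profile, and its value converges to $\mathcal E_\omega$ as $\eta\to0$ by dominated convergence. □

Fix a profile $\omega$. Let $\varphi$ be the vector of the $O(K)$ functions $\sqrt2\cos(2\pi k\,\cdot)$ and $\sqrt2\sin(2\pi k\,\cdot)$ with $k\ge1$ and $\omega(k/K)>0$. Identify a continuous function $0\le\Lambda\le\omega$ with the diagonal matrix having entries $\Lambda(k/K)$. For $m=1,2,3$, write

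$$[b]_{\Lambda,m}=\min(b^T\Lambda b,\ mK\log d).$$

**Lemma 4.** *Let $S=\sum_ia_i\varphi(\upsilon_i)$, where the $\upsilon_i$ are iid uniform on $[0,1]$, $|a|^2=P\le4$, and $\max|a_i|\le d^{-1/3}$. Let $\vartheta$ lie in a fixed compact subset of $(0,\infty)$, and put $\Lambda'=\Lambda/(1+\vartheta P\Lambda)$. For $m=1,2$, uniformly in $a,b,\vartheta,\Lambda$,*

$$\log E\exp\Big\{-\frac\vartheta2[b+S]_{\Lambda,m+1}\Big\}\le-\frac12\log\det(1+\vartheta P\Lambda)-\frac\vartheta2[b]_{\Lambda',m}+o(K).$$

*Proof.* The truncation on the left adds at most $\exp\{-\vartheta(m+1)K\log d/2\}$ to the expectation. This is smaller than the claimed bound, so we may remove that truncation.

Choose $s\in(0,1]$ with $s^2b^T\Lambda'b=[b]_{\Lambda',m}$. Put $y=s(1+\vartheta P\Lambda)^{-1}b$ and $u=\vartheta\Lambda y$, so that $|u|^2\le CK\log d$. Expand the quadratic form around $y$, and write the remaining Gaussian factor as the characteristic function of $\xi\sim N(0,\vartheta\Lambda)$. This bounds the expectation by

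$$\exp\Big(-u^Tb+\frac\vartheta2y^T\Lambda y\Big)\,E_\xi\big|E_S\exp\{(\mathrm i\xi-u)^TS\}\big|.$$

If $|\xi|^2\le K\log^2d$, then $|(\mathrm i\xi-u)^T\varphi|\le CK\log d$. The entries of $\varphi$ are centered and orthonormal, so a Taylor expansion of each factor gives

$$\log\big|E_S\exp\{(\mathrm i\xi-u)^TS\}\big|=\frac P2(|u|^2-|\xi|^2)+O(d^{-1/3}K^2\log^3d).$$

The remainder is $o(K)$. The other values of $\xi$ have probability at most $\exp(-cK\log^2d)$, and there we bound the modulus by its value at $\xi=0$.

It remains to note that $E\exp(-P|\xi|^2/2)=\det(1+\vartheta P\Lambda)^{-1/2}\ge e^{-CK}$, and that

$$-u^Tb+\frac\vartheta2y^T\Lambda y+\frac P2|u|^2=-\vartheta\Big(s-\frac{s^2}2\Big)b^T\Lambda'b\le-\frac\vartheta2[b]_{\Lambda',m}.\qquad\square$$

Give the nuisance components the prior $m_j=\theta_j^T\varphi$, with $\theta_j$ iid $N(0,\omega/D)$. Given the design, the responses then have covariance $\Sigma$, where

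$$a^T\Sigma a=\sigma^2|a|^2+D^{-1}\sum_jS_j(a)^T\omega S_j(a),\qquad S_j(a)=\sum_ia_i\varphi(U_{ji}).$$

**Lemma 5.** *Assume the hypotheses of Theorem 1. Let $W$ be determined by the $X_{1i}$, with $|W|\le T$. Uniformly over $a$ with at most $T$ nonzero entries,*

$$a^T\Sigma a\ge\{\sigma^2+\mathcal E_\omega-o_p(1)\}\sum_{i\in W}a_i^2.$$

*Proof.* Condition on the $X_{1i}$ and fix $\eta\in(0,1)$. In this proof $C$ does not depend on $\eta$. Since $a^T\Sigma a\ge\sigma^2|a|^2$, it suffices to prove that, with probability tending to one,

$$a^T\Sigma a-(\sigma^2+\mathcal E_\omega)\sum_{i\in W}a_i^2\ge-C\eta\tag{A.2}$$

for all such $a$ of unit length.

*Discretization.* We use random rounding, as in Livshyts (2021). Round the entries of $a$ independently and without bias to adjacent multiples of $\eta/\sqrt T$. The quadratic form in (A.2) has bounded diagonal, so its expectation changes by at most $C\eta^2$. It is therefore enough to treat lattice vectors with $|a|\le2$ and at most $T$ nonzero entries. Their number is at most

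$$\binom nT(C/\eta)^T\le\exp\{RD+o(D)\}.$$

Write $a=a^1+a^2+a^3$. Here $a^1$ holds the entries larger than $d^{-1/3}$ in modulus, $a^2$ the other entries in $W$, and $a^3$ the rest. Let $P_m=|a^m|^2$. There are $\exp\{O(d^{2/3}\log n)\}$ possibilities for $a^1$, and $\exp\{o(D)\}$ for $(a^1,a^2)$.

*A union bound.* Put $Q_m(\Lambda,a)=D^{-1}\sum_j[S_j(a)]_{\Lambda,m}$. By A3, an event involving $l$ specified rows has probability at most $C_0^{2l}$ times its probability for uniform $U_i$. For uniform $U_i$, the coordinates $j$ are independent.

Consider a family of at most $\exp\{R'D+o(D)\}$ pairs $(a',a'')$. Suppose each pair has disjoint supports of total size at most $T$, with $a''$ as in Lemma 4. Apply that lemma to each $j$, conditionally on $S_j(a')$. Markov's inequality and a union bound show that, with probability tending to one, all the pairs satisfy

$$Q_{m+1}(\Lambda,a'+a'')\ge Q_m(\Lambda',a')+\frac1\vartheta\Big\{\int\log(1+\vartheta|a''|^2\Lambda)-2R'\Big\}-o(1).\tag{A.3}$$

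Here $\Lambda$ is $\omega$ or $\bar\omega$, and $\vartheta$ may depend on the pair.

*The three parts.* Apply (A.3) to $(a^1+a^2,a^3)$ with $\Lambda=\omega$, $R'=R$ and $\vartheta=\mu/(P_3+\eta)$. Then $\Lambda'\ge\bar\omega$. By concavity, $\vartheta^{-1}\log(1+\vartheta P_3\omega)\ge(P_3/\mu)\log(1+\mu\omega)$. So (A.1) gives

$$Q_3(\omega,a)\ge Q_2(\bar\omega,a^1+a^2)-\sigma^2P_3-C\eta.$$

Next apply (A.3) to $(a^1,a^2)$ with $\Lambda=\bar\omega$, $R'=0$ and $\vartheta=\eta$. This gives

$$Q_2(\bar\omega,a^1+a^2)\ge(1-C\eta)Q_1(\bar\omega,a^1)+P_2\mathcal E_\omega-C\eta.$$

Finally, for uniform $U_i$, the variable $S_j(a^1)^T\bar\omega S_j(a^1)$ has mean $P_1\operatorname{tr}\bar\omega$ and second moment $O(K^2)$. Truncation at $K\log d$ changes its mean by $O(K/\log d)$. Hoeffding's inequality gives

$$Q_1(\bar\omega,a^1)\ge P_1\mathcal E_\omega-\eta$$

except with probability $\exp(-c\eta^2d/\log^2d)$. This survives the union over $a^1$ and the change of measure on its $O(d^{2/3})$ rows.

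Since $a^T\Sigma a\ge\sigma^2(P_1+P_2+P_3)+Q_3(\omega,a)$, the three bounds give $a^T\Sigma a\ge(\sigma^2+\mathcal E_\omega)(P_1+P_2)-C\eta$. This implies (A.2). □

**Proof of Theorem 1:** Under the prior, $\int(m_j^{(q)})^2$ is a weighted chi-squared variable with weights $O(1/K)$. Its mean tends to $L^2\int s^{2q}\omega<L^2$. Thus A2 fails with probability at most $de^{-cK}\to0$. By Bessel's inequality and A3, the prior variance of $Eg(U)$ is $O(1/D)=o(1/N)$.

Take $\sigma_*^2<\sigma^2+\mathcal E_\omega$, $h=h(\sigma_*)$, and $f=\pm Lh^q\psi\{(\cdot-x)/h\}$. Then $\gamma=\pm Lh^q\{1+o_p(1)\}$, and $\sum f(X_{1i})^2\to z^2\sigma_*^2$ in probability. By Lemma 5 and the Cauchy–Schwarz inequality, Lemma 2 applies with a fixed $z_0<z$, with probability tending to one. The two error probabilities of any test therefore have a sum whose lower limit exceeds $2\alpha$.

Suppose a procedure had half-length at most $(1-\eta)Lh^q$ along a subsequence. The sign of its estimate would be a test with both error probabilities at most $\alpha+o(1)$, a contradiction. Now $Lh^q/\lambda_n^0=(\sigma_*^2/\sigma^2)^{q/(2q+1)}$, and Lemma 3 completes the proof. □

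The upper bound needs a density with exactly prescribed marginals whose supremum is close to the exponential of its relative entropy. In the next lemma, $G=\sum_jG_j(u_j)$ is an additive function with $\int G_j=0$, and $\langle G,u\rangle=\sum_j\int G_ju_j$.

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $\ell\to\infty$. Suppose that $\int u_j=0$, $\max_j\|u_j\|_\infty\le\delta_n\to0$, and $\sum_j\|u_j\|^2\le2(1-\eta)\ell$. For large $n$ there is a density $Q^*\le e^{(1-\eta/2)\ell}+1$ on $[0,1]^{d-1}$ with marginals $1+u_j$, such that*

$$E_{Q^*}G^2\le C\ell\|G\|^2.\tag{A.4}$$

*If the $G_j$ are bounded by a fixed constant, then also*

$$\big|\operatorname{var}_{Q^*}G-\|G\|^2\big|\le o(1)(1+\|G\|^2)+C\langle G,u\rangle^2,\qquad E_{Q^*}G^4\le C\ell^2(1+\|G\|^2)^2.\tag{A.5}$$

*Proof.* Put $\epsilon=\ell^{-1/4}$, $\tilde u_j=u_j/(1-\epsilon)$, $Q=\prod_j(1+\tilde u_j)$, and $\Omega=\{Q>e^{(1-\eta/2)\ell}\}$. Under $Q$, $\log Q$ is a sum of independent, uniformly small terms. Its mean is at most $\{1-\eta+o(1)\}\ell$ and its variance is $O(\ell)$. By Chebyshev's inequality, both $b=Q(\Omega)$ and $b_j(s)=Q(\Omega\mid Z_j=s)$ are at most $C/\ell$.

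Set

$$h_j=\frac{3(1-\epsilon)}{\epsilon}\{(1+\tilde u_j)b_j-b\}.$$

Then $\int h_j=0$ and $\|h_j\|_\infty\le1$. Bessel's inequality gives $\sum_j\operatorname{var}_Qb_j\le b$, whence $\sum_j\|h_j\|^2\le C\epsilon^{-2}(b+b^2\ell)\le1$.

We repair the marginals with a variant of the complex Riesz product (see Zygmund 1959). By continuity, there is $R_j\in[1,1+\|h_j\|^2]$ with $\int(R_j^2-h_j^2)^{1/2}=1$. Define

$$H=\operatorname{Im}\prod_j\big\{(R_j^2-h_j^2)^{1/2}+\mathrm ih_j\big\}.$$

Each factor has integral one and modulus $R_j$. So $H$ has marginals $h_j$, and $|H|\le\prod R_j<3$. The function

$$Q^*=(1-\epsilon)(Q1_{\Omega^c}+b)+\epsilon(1+H/3)$$

is nonnegative, has marginals $1+u_j$, and obeys the stated bound. Moreover,

$$Q^*\le Q+1,\qquad|Q^*-Q|\le Q1_\Omega+\epsilon Q+b+2\epsilon.$$

Under $Q$, $G$ has mean $\langle G,\tilde u\rangle$ and variance $\{1+o(1)\}\|G\|^2$. Also $\langle G,u\rangle^2\le2\ell\|G\|^2$. This proves (A.4).

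For bounded $G_j$, independence gives $E_QG^4\le C(1+\|G\|^2+\langle G,u\rangle^2)^2$, and the same bound holds under the uniform law. Together with $E_QG^21_\Omega\le(bE_QG^4)^{1/2}$, this proves (A.5). □

**Proof of Theorem 2:** Only the upper bound remains. Condition on $W$ and on $(X_{1i})_{i\in W}$, on the event of Lemma 1. We have $\Gamma(v)\ge\Gamma(P)\ge cD$ and $T\asymp dK/\ell$. It follows that

$$a_t^2\le C/T,\qquad\max_k\beta_k\le Cd,\qquad\ell^2d/T\to0.\tag{A.6}$$

In particular, $F_k(v_{t+1})/F_k(v_t)\to1$ uniformly in $k$ and $t$.

*1. The budget.* Since $c_k'=-c_k^2$, we have $\int_0^PV_k=J(\zeta_k)$. The function $J\{\zeta(s)\}$ is nonincreasing, so $\int_0^P\Gamma\le2R(1-3\eta)D$. Every step but the last satisfies

$$2(1-2\eta)\ell=a_t^2\Gamma(v_t)\le\int_{v_{t+1}}^{v_t}\Gamma.$$

For large $n$ there are thus at most $(1-\eta/2)T$ steps. The window needs only $O(N)=o(T)$ responses.

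*2. The pool.* Retain each observation having $X_{1i}\le1/\ell$ with probability $1/\{C_0p(X_i)\}$. This leaves about $n/(C_0\ell)$ iid uniform points, independent of the window. Rejection sampling examines on average at most $T\{e^{(1-\eta/2)\ell}+1\}=o(n/\ell)$ of them. We may therefore treat the supply as infinite.

The first coordinates of the controls are iid uniform on $[0,1/\ell]$. Since $f$ and $f'$ are bounded, $\sum_ta_te_tf(X_{1(t)})$ has mean $O(T^{-1/2})$ and variance $O(\ell^{-2})$.

*3. The correction for dependence.* Let $g^>=g-\sum_j\Pi m_j$. The definition of $\rho$ gives

$$\sum_i\tilde w_i\{g(U_i)-Eg(U)-g(U_i')\}-\langle g,\rho\rangle=\sum_i\tilde w_i\big[g^>(U_i)-E\{g^>(U_i)|X_{1i}\}-g^>(U_i')\big].$$

The right side is centered, with variance at most $C\|g^>\|^2\le C(\log n)^{-2q}$.

By Bessel's inequality and A3, the terms $p_{ji}-p_j$ contribute $O(N)$ to each of $\sum_j\|\rho_j\|^2$ and $\max_j\|\rho_j\|_\infty^2$. The projected terms are centered and independent over $i$. By the coupling, they contribute $O_p(K\sqrt d\log n)$ to the first quantity, and hence $O_p(K^2\sqrt d\log^2n)$ to the second. Therefore

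$$\sum_j\|\rho_j\|^2+\max_j\|\rho_j\|_\infty^2=o_p(T).\tag{A.7}$$

*4. The conditions of Lemma 6.* Put $\xi_{j,t}=e_t\delta_{Z_{jt}}-u_{j,t}$. For $k\ne0$, its Fourier coefficient $\xi_{jk,t}$ has conditional mean zero and modulus at most $1+\delta_n$. Since $1-a_t^2c_k(v_t)=F_k(v_t)/F_k(v_{t+1})$, the update rule reads

$$F_k(v_{t+1})r_{jk,t+1}=F_k(v_t)r_{jk,t}-a_tF_k(v_{t+1})\xi_{jk,t}.\tag{A.8}$$

Thus $y_{jk,t}$ is a martingale with increments $-a_tc_k(v_{t+1})\xi_{jk,t}$. We stop all martingales at the first violation of the conditions of Lemma 6.

We have $E|y_{jk,t}|^2\le CV_k(v_t)$. By the Azuma–Hoeffding inequality, with probability tending to one, $|y_{jk,t}|\le V_k(v_t)^{1/2}\log n$ for all $j,k,t$. On that event,

$$a_t\|y_{j,t}\|_\infty\le C(K\ell/d)^{1/2}\log n\to0.$$

Write $\|y_t\|^2=\sum_j\|y_{j,t}\|^2$ and expand

$$\|y_t\|^2=\|y_0\|^2+\sum_{s<t}\|y_{s+1}-y_s\|^2+2\sum_{s<t}\langle y_s,y_{s+1}-y_s\rangle.$$

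The first term is $\{1+o_p(1)\}\Gamma(P)$, because the coordinates of the $U_i'$ are independent. The second is at most $\{1+o(1)\}\{\Gamma(v_t)-\Gamma(P)\}$. By (A.4), the third is a martingale with variance at most

$$C\ell d\sum_kV_k(v_t)^2\le C\ell\,\Gamma(v_t)^2/d.$$

Split the steps into $O(\log n)$ blocks on which $\Gamma(v_t)$ varies by at most a factor of two. Doob's inequality on each block gives $\|y_t\|^2\le\{1+o_p(1)\}\Gamma(v_t)$ uniformly in $t$.

Now use (A.6), (A.7) and the definition of $a_t$. If $\delta_n\to0$ slowly enough, then with probability tending to one no violation occurs.

*5. The limit law.* Let $g_v$ be obtained from $g$ by multiplying the Fourier coefficients $\theta_{jk}$ of its components by $F_k(v)$. Its components are uniformly bounded, and $\|g_v\|^2\le Cd$. By (A.8), the integral of $g$ against the final residual measures is

$$M=\sum_i\tilde w_ig_P(U_i')-\sum_ta_t\langle g_{v_{t+1}},\xi_t\rangle.$$

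This is a sum of martingale differences.

For deterministic $G$, (A.4) gives $E\langle G,y_t\rangle^2\le C\ell\max_kV_k(0)\|G\|^2\le C\ell d\|G\|^2$. By (A.6) and (A.7), the terms $\langle G,u\rangle^2$ in (A.5) are therefore negligible. Since $F_k(P)=\zeta_k$ and $\int_0^PF_k^2=P\zeta_k$, the predictable variation of $M$ is, up to $o_p(1)$,

$$\sum_{j,k}|\theta_{jk}|^2(\zeta_k^2+P\zeta_k)\le B\sum_{j,k}|\theta_{jk}|^2(k/K)^{2q}\le\frac{BdL^2}{(2\pi K)^{2q}}=B.$$

By (A.5), the conditional fourth moments sum to $O(1/N+\ell^2d/T)=o(1)$. Take any sequence of functions $g$, and pass to a subsequence on which the displayed sum converges to some $B'\le B$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $M\to N(0,B')$ in distribution.

Combining parts 2, 3 and 5,

$$\hat\gamma-\gamma=\sum_iw_if(X_{1i})-f(x)+|w|\{M+M'+o_p(1)\},$$

where $M'\sim N\{0,\sigma^2(1+P)\}$ is independent of $M$. The limiting variance of $M+M'$ is at most $\sigma_*^2$. By Lemma 1, the half-length $(1+\eta)Lh(\sigma_*)^q$ meets both tail requirements for large $n$, uniformly over the model. As $\eta\to0$, $\sigma_*^2\to\sigma^2+\mathcal E(R)$. □

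**Proof of Corollary 1:** Lemma 2 with $g=0$ shows that $\liminf\lambda_n(T)/\lambda_n^0\ge1$. If $T\ell/D$ is bounded along a subsequence, Theorem 1 excludes convergence to one.

Suppose that $T\ell/D\to\infty$, and fix $R$. Append independent uniform covariates until $T\ell/D\to R$. This preserves A3, so Theorem 2 bounds the upper limit by $\{1+\mathcal E(R)/\sigma^2\}^{q/(2q+1)}$. Now let $R\to\infty$. □

**Proof of Theorem 3:** Let $h=h(\sigma)$. The constants $C$ below do not depend on $\tau$.

*Lower bound.* Choose $j$ and a smooth periodic $\phi$ with $|\phi|\le1$ such that $\kappa'=E\phi(U_j)-\bar\phi$ is close to $\kappa$, where $\bar\phi=E\{\phi(U_j)|X_1=x\}$. Let $\chi\in\mathcal H$ have compact support, take values in $[0,1]$, and equal one on $[-A,A]$. For $a,b\in(0,1]$ and $s=(x_1-x)/h$, put

$$m(x_1,u)=\lambda_n^0\{a^q\psi(s/a)-b\bar\phi\chi(s)+b\phi(u_j)\}.$$

For large $n$, the regression functions $\pm m$ satisfy A2. Their targets are $\pm\lambda_n^0(a^q+b\kappa')$.

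Outside the support of $\chi$ we have $|m|\le b\lambda_n^0$. Inside it, the cross term between $\psi$ and $\phi-\bar\phi$ vanishes in the limit. So, uniformly over sets $S$ of size $T$,

$$\sigma^{-2}\sum_{i\in S}m(X_i)^2\le z^2\{a^{2q+1}+(\tau+C)b^2+o_p(1)\}.$$

By Lemma 2, $\liminf\lambda_n(T)/\lambda_n^0\ge a^q+b\kappa$ whenever $a^{2q+1}+(\tau+C)b^2<1$. If $\kappa>0$, a small $b$ gives a value above one. For large $\tau$, the choice $b=\kappa/(\bar q\tau)$ gives $1+\kappa^2/(2\bar q\tau)+o(1/\tau)$.

*Upper bound.* Read the window of Lemma 1. Fix an interval $I$ away from $x$, and put $T'=(1-\eta)T-|W|$. Let $\nu_j=p_{j|1}(\cdot|x)-p_j$ and $\kappa_j=\int|\nu_j|$. Consider two product densities on $I\times[0,1]^{d-1}$, uniform in $x_1$, with $j$th factors

$$2\nu_j^{+}/\kappa+1-\kappa_j/\kappa\qquad\text{and}\qquad2\nu_j^{-}/\kappa+1-\kappa_j/\kappa.$$

Select $T'/2$ observations from each by rejection, and give them weights $-\kappa/T'$ and $\kappa/T'$, respectively. Omit this step if $\kappa=0$. Together with $w$, this gives weights $w^*$ with $|w^*|^2=|w|^2+\kappa^2/T'$.

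For an additive function $v=v_1(x_1)+v_2(u)$, define the imbalance

$$\Delta(v)=\sum_iw_i^*v(X_i)-\sum_iw_iv_1(X_{1i})-n^{-1}\sum_iv_2(U_i).$$

It depends only on the restriction of $v$ to $I\times[0,1]^{d-1}$. Let $\mathcal V$ be the space of additive functions on this set that are piecewise linear on $\lceil N^{2/5}\rceil$ equal intervals in each coordinate. The norm of $\Delta$ on $\mathcal V$ is $o_p(1)$. Its mean part is $o(1)$ by the choice of marginals and the continuity of $p$, and its centered part has squared norm $O_p(\dim\mathcal V/N)$.

Select $\eta T$ further uniform points. Their normalized Gram matrix on $\mathcal V$ tends to the identity, because $(\dim\mathcal V)^2/T\to0$. Weights on these points with squared norm $o_p(1/T)$ therefore cancel $\Delta$ on $\mathcal V$.

Every regression function in A2 is uniformly within $O(N^{-3/5})$ of $\mathcal V$, component by component, and the absolute sum of all weights is $O_p(1)$. Hence the conditional bias for $f(x)+n^{-1}\sum g(U_i)$ is at most $\{1-\bar q+o_p(1)\}\lambda_n^0$. This quantity differs from $\gamma$ by $O_p(n^{-1/2})$. Letting $\eta\to0$ gives, for large $\tau$,

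$$\limsup\frac{\lambda_n(T)}{\lambda_n^0}\le1-\bar q+\Big(\bar q^2+\frac{\kappa^2}{\tau-C}\Big)^{1/2}=1+\frac{\kappa^2}{2\bar q\tau}+o(1/\tau).$$

Finally, one may minimize the maximal conditional bias plus $z$ standard deviations over all weights with at most $T$ nonzero entries. This does at least as well and uses only the observed covariates, so $p$ is not needed. □
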